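# The Cost of Many Optimal Arms in Low-Rank Bandits with Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-armed linear contextual bandit with Gaussian noise whose $k\times d$ parameter matrix has rank $r\ge2$ and bounded rows. Counting parameters suggests regret linear in $k+d$. We show that this fails around *every* matrix for which each of $k\ge20$ arms is optimal with positive probability. If the covariates have a log-concave density, with second moments bounded conditionally on the optimal arm, then the local minimax regret over a long horizon $T$ is at least of order $k^{(r+1)/(r-1)}\log T$. For standard Gaussian covariates, an explicit instance and a simple policy attain this exponent as $T\to\infty$. In that case, for fixed $r$, the smallest coefficient of $\log T$ among such matrices has order $k^{(r+1)/(r-1)}+d$. When $k\ge 2r$ and $d\le k^{(r+1)/(r-1)}$, we also determine its dependence on $r$ up to absolute constants.

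## 1 Introduction

A platform that personalizes a choice among $k$ options using $d$ covariates has $kd$ coefficients to learn. Hamidi, Bayati and Gupta [9] observed that the logarithmic regret bounds of [1, 8] can grow like $k^3$. They proposed to assume that the coefficient matrix has rank $r$, and introduced REAL-Bandit, for which they report regret scaling as $r^2(k+d)$. That rate treats their margin, gap, diversity and estimation constants as fixed. Since the matrix has about $r(k+d)$ free parameters, it may seem that only a factor of $r$ remains to be settled.

Low rank has a second effect, however. An arm is the unique best choice for some context only if its parameter is a vertex of the convex hull of all the parameters. A bounded polytope in $\mathbb R^r$ with many vertices has most of them barely protruding, so the arms are hard to tell apart. We show that under log-concave covariates no arrangement of the arms escapes this effect, and we compute its cost.

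**Contributions.** Suppose that the noise is $N(0,\sigma^2)$, the rows have norm at most $b$, the rank is $r\ge2$, and each of $k\ge20$ arms is optimal with positive probability. Write
$$K=k^{(r+1)/(r-1)},\qquad \ell=\min\{r,\log k\}.$$

*(1) A lower bound at every instance.* For any log-concave context density and large $T$, every policy has regret at least of order $\sigma^2r\ell K\log T/(b\bar x)$ somewhere in each neighborhood of the instance (Theorem 1). Here $\bar x$ is the conditional scale of the projected context, defined in §2. The bound holds even if the row space is known. It is cubic in $k$ at rank two and quadratic at rank three, the rank used in the simulation of [9].

*(2) A matching example.* For standard Gaussian contexts, $k\ge2r$ and $d\le K$, the smallest local minimax coefficient of $\log T$ is
$$\frac{\sigma^2}{b}\,r\sqrt{\ell}\;k^{(r+1)/(r-1)}$$
up to absolute constants. For fixed $r$ and any $d\ge r$ it has order $\sigma^2(K+d)/b$ (Corollary 1). The upper bound is asymptotic in $T$.

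*(3) Consequences for the low-rank model.* At fixed rank, with Gaussian contexts, the lower bound can already apply at horizons polynomial in $k$ (§4). The instance-dependent constants in a guarantee like that of [9] must then grow polynomially with $k$, whatever the algorithm. Moreover, the displayed rate is smallest at $r\asymp\log k$, where it has order $k\log^{3/2}k$. Reducing the rank further makes the easiest instance harder.

**Other related literature.** The closest lower bounds concern two arms. Goldenshluger and Zeevi [8] proved $\Omega(\log T)$. Song and Zhou [14] proved $\Omega(d\log T)$ with a matching policy, and left the optimal dependence on the number of arms open. He, Zhang and Zhang [10] reduce regret lower bounds to estimation lower bounds. Our term in $d$ is an every-instance counterpart of this work. The term in $k$ is the main novelty: we know of no earlier lower bound showing that low rank forces a superlinear coefficient of $\log T$.

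Greedy policies with logarithmic regret appear in [2, 12], and [12] derives upper bounds on the margin constant in a single-parameter model. Other low-rank bandit models are studied in [6, 11]. Our covering argument borrows the projection used by Dudley [7] and Bronshtein and Ivanov [5] to approximate convex bodies. Lemma 2 adapts the transport proof of the Prékopa–Leindler inequality (see [15]).

**Organization.** Notation is in §2, the policy in §3, and the matching instance in §4. In §5 we give the assumptions and theorems and prove the theorems from six lemmas. The lemmas are proved in the Appendix.

## 2 Setting and notation

At time $t$ a policy $\pi$ sees a context $X_t\in\mathbb R^d$, pulls an arm $\pi_t\in[k]$, and receives $y_t=\langle X_t,B_{\pi_t}\rangle+\varepsilon_t$. Here $B_i^\top$ is row $i$ of $\mathbf B$. The contexts are i.i.d. and the noise variables are independent $N(0,\sigma^2)$. The regret is
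$$R_T(\pi,\mathbf B)=\sum_{t\le T}\mathbb E\Big[\max_i\langle X_t,B_i\rangle-\langle X_t,B_{\pi_t}\rangle\Big].$$

Fix $\mathbf B^\star$ of rank $r$. A policy tailored to one matrix has no regret on it, so we measure difficulty locally. Let $\mathcal N(\rho)$ be the set of matrices of rank at most $r$ with $\max_i\|B_i-B_i^\star\|\le\rho$, and put
$$\mathcal R_T(\rho)=\inf_\pi\sup_{\mathbf B\in\mathcal N(\rho)}R_T(\pi,\mathbf B),\qquad \mathfrak C(\mathbf B^\star)=\lim_{\rho\downarrow0}\limsup_{T\to\infty}\frac{\mathcal R_T(\rho)}{\log T}.$$
The policy may be randomized and may know $\mathbf B^\star$, $\rho$, $T$, $\sigma$ and the context distribution.

Let the columns of $\mathbf V$ and $\mathbf V_\perp$ be orthonormal bases of the row space of $\mathbf B^\star$ and of its orthogonal complement. Set $u_i=\mathbf V^\top B_i^\star$, $Z=\mathbf V^\top X$ and $W=\mathbf V_\perp^\top X$. The *gap function* and the *cell* of arm $i$ are
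$$g_i(z)=\min_{j\ne i}\langle z,u_i-u_j\rangle,\qquad C_i=\{z:g_i(z)>0\}.$$
The function $g_i$ is concave and $C_i$ is a convex cone. Define
$$p_i=\mathbb P(Z\in C_i),\qquad \mathbf S_i=\mathbb E[ZZ^\top\mathbb I(Z\in C_i)],\qquad F_i(s)=\mathbb P(g_i(Z)\ge-s),$$
$$\gamma=\min_i\lambda_{\min}(\mathbf S_i),\qquad \bar x^2=\max_i\mathbb E[\|Z\|^2\mid Z\in C_i].$$
Let $u(z)$ be a maximizer of $\langle z,u_i\rangle$ among the $u_i$, and put
$$\mathbf M=\mathbb E[u(Z)u(Z)^\top],\qquad \mathbf A=\mathbb E[Z\,u(Z)^\top].$$

"Gaussian contexts" means $X\sim N(0,\mathbf I_d)$. Then $\bar x^2=r$, because $\|Z\|$ is independent of $Z/\|Z\|$. The letters $c,C$ denote positive absolute constants, and $c_r$ may depend on $r$.

We use two facts about log-concavity. Marginals of log-concave functions are log-concave [13]. For a log-concave random vector $Y$ and a seminorm $N$, Borell's lemma gives $\mathbb E N(Y)^4\le C(\mathbb EN(Y)^2)^2$ [4].

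## 3 Algorithm

The policy alternates greedy play with estimation. As in REAL-Bandit, the final estimate of each row lies in a subspace learned from all arms. A safeguard, in the spirit of [2], replaces forced sampling.

Let $\mathcal G$ be the compact set of matrices whose rows have norm at most $2b$ and in which each row is at distance at least $h>0$ from the convex hull of the others. Under Gaussian contexts, greedy play with any member of $\mathcal G$ samples every arm.

**Algorithm 1.** Input: $r,b,h$. Let $\widehat{\mathbf B}^1$ be any matrix whose rows are distinct unit vectors. For $m=1,2,\dots$:

1. For the next $2^m$ rounds, pull $\pi_t\in\arg\max_i\langle X_t,\widehat B^m_i\rangle$.
2. From these rounds only, compute the fraction $\hat p_i$ of pulls of arm $i$ and
$$\widetilde B_i=\Big(\mathbf I+\sum_{\pi_t=i}X_tX_t^\top\Big)^{-1}\sum_{\pi_t=i}y_tX_t.$$
3. Let $\mathbf P$ project onto the top $r$ eigenvectors of $\sum_i\hat p_i\widetilde B_i\widetilde B_i^\top$.
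4. Set $\widehat{\mathbf B}^{m+1}=\widetilde{\mathbf B}\mathbf P$ if this matrix lies in $\mathcal G$. Otherwise set $\widehat{\mathbf B}^{m+1}=\widehat{\mathbf B}^m$.

## 4 Example

Let $2\le r\le d$ and $k\ge2r$. Choose unit vectors $u_1,\dots,u_k\in\mathbb R^r$ in turn, each as far as possible from its predecessors. The *farthest-point instance* has rows $b\mathbf Vu_i$, for any $\mathbf V$ with $r$ orthonormal columns.

Let $\epsilon$ be the distance from $u_k$ to its predecessors. By construction, the points are $\epsilon$-separated and every unit vector is within $\epsilon$ of one of them. A cap of Euclidean radius $\epsilon\le1$ has normalized area at most $\epsilon^{r-1}$, so
$$\epsilon\ge k^{-1/(r-1)},\qquad \langle u_i,u_i-u_j\rangle\ge\epsilon^2/2\quad(j\ne i).\tag{1}$$

The points span $\mathbb R^r$. Otherwise $\epsilon\ge\sqrt2$, whereas $\mathbb R^{r-1}$ contains at most $2(r-1)$ unit vectors with pairwise nonpositive inner products.

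The cell $C_i$ contains the open ball of radius $\epsilon/2$ about $u_i$. For Gaussian contexts it follows that $p_i>0$ and $\gamma\ge c_r\epsilon^{r+2}$.

**Remark 1 (Polynomial horizons).** Take Gaussian contexts, fixed $r$, $k\ge20$ and $b=\sigma=1$. A union bound gives $\mathbb P(|g_i(Z)|\le3\rho\|Z\|)\le Ck\sqrt r\rho/\epsilon$. This event is independent of $\|Z\|$, and $p_i\ge\gamma$. Hence $\rho=c_r\gamma\epsilon/k$ is admissible in the sense of §5, and Theorem 1 applies once $T$ exceeds a polynomial in $k$. For $d\le k$, this rules out any guarantee of the form $(k+d)\,\mathrm{polylog}(kdT)$ on these neighborhoods.

## 5 Analysis

**Assumption 1 (Parameter set).** $\mathbf B^\star$ has rank $r\ge2$ and rows of norm at most $b$.

**Assumption 2 (Arm optimality).** $k\ge20$, and $p_i>0$ for every $i$.

**Assumption 3 (Contexts).** $X$ has a log-concave density on $\mathbb R^d$.

Call $\rho\in(0,b]$ *admissible* if the sets $\mathcal E_i=\{z:|g_i(z)|\le3\rho\|z\|\}$ satisfy
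$$\mathbb P(Z\in\mathcal E_i)\le p_i/2,\qquad \mathbb E[ZZ^\top\mathbb I(Z\in\mathcal E_i)]\preceq\mathbf S_i/2\qquad\text{for all }i.$$
Under the assumptions, the rows are distinct, $\mathbb P(g_i(Z)=0)=0$ and $\gamma>0$. Thus every sufficiently small $\rho$ is admissible. Put
$$\Psi=\frac{r\sqrt\ell\,K}{b}\ \text{ for Gaussian contexts},\qquad \Psi=\frac{r\ell K}{b\bar x}\ \text{ otherwise}.$$
For Gaussian contexts the first expression is at least the second.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\rho$ be admissible. Then*
$$\mathcal R_T(\rho)\ge c\,\sigma^2\Psi\log T$$
*for every $T\ge16$ such that*
$$\frac{\sqrt T}{\log T}\ge C\sigma^2\Big(\frac{k^2r^2}{\gamma\rho^2}+\frac{\Psi\bar x^3}{\gamma^2\rho}\Big).\tag{2}$$

**Theorem 2.** *For Gaussian contexts, under Assumption 1, every $\rho>0$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\rho)}{\log T}\ge\frac{c\,\sigma^2(d-r)}{rb}.$$

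**Theorem 3.** *Take Gaussian contexts, $2\le r\le d$ and $k\ge2r$, and let $\mathbf B^\star$ be the farthest-point instance. Let $\pi$ be Algorithm 1 with $0<h\le bk^{-2/(r-1)}/4$. For some $\rho>0$,*
$$\limsup_{T\to\infty}\ \sup_{\mathbf B\in\mathcal N(\rho)}\frac{R_T(\pi,\mathbf B)}{\log T}\le\frac{C\sigma^2}{b}\,r\sqrt\ell\,(K+d).$$

The three theorems combine as follows.

**Corollary 1.** *Take Gaussian contexts, $2\le r\le d$ and $k\ge\max\{20,2r\}$. With the infimum taken over matrices satisfying Assumptions 1 and 2,*
$$c\Big(r\sqrt\ell\,K+\frac{d-r}{r}\Big)\le\frac b{\sigma^2}\inf_{\mathbf B^\star}\mathfrak C(\mathbf B^\star)\le C\,r\sqrt\ell\,(K+d).$$

The two sides agree up to absolute constants when $d\le K$. For larger $d$ they agree up to a factor depending only on $r$, which we do not determine.

For example, every rank-two instance covered by the corollary has coefficient at least $c\sigma^2k^3/b$. The farthest-point instance with $r=d=\lfloor k/2\rfloor$, where the rank constraint is void, has coefficient at most $C\sigma^2k^2\sqrt{\log k}/b$.

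We now state the lemmas. The first three hold for any $u_1,\dots,u_k\in\mathbb R^r$, $r\ge2$, of norm at most $b$ and any $Z$ with a log-concave density, provided all $p_i>0$. They lead to a lower bound on
$$\Lambda_i=\liminf_{\delta\downarrow0}\frac1\delta\,\mathbb E\big[Z^\top\mathbf S_i^{-1}Z\;\mathbb I(-\delta\le g_i(Z)<0)\big].$$
This is the density of near-ties for arm $i$, weighted by the variance of predicting its reward.

**Lemma 1 (Crowding).** *For $0<\epsilon\le16$ and $s=8\epsilon^2b\bar x$,*
$$\sum_i\frac{p_i}{F_i(s)}\le\frac43\Big(\frac{16}\epsilon\Big)^{r-1}.$$
*For standard Gaussian $Z$ and $s=b\sqrt{8\log(4k)}$, the sum is at most $4/3$.*

**Lemma 2 (Growth at the boundary).** *For all $s>0$,*
$$\Lambda_i\ge\frac{r-1}s\Big(\log\frac{F_i(s)}{p_i}-2\Big).$$

**Lemma 3.** *If $k\ge20$, then $\sum_i\Lambda_i\ge c\Psi$.*

The remaining lemmas concern Gaussian contexts. When all $p_i>0$, let $\nu_{ij}$ be the $(r-1)$-dimensional surface measure on $\overline C_i\cap\overline C_j$, weighted by the standard Gaussian density and divided by $\|u_i-u_j\|$. Set
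$$\mathbf H_i=\sum_{j\ne i}\int zz^\top d\nu_{ij},\qquad \Gamma=\sum_i\operatorname{tr}(\mathbf S_i^{-1}\mathbf H_i)+(d-r)\operatorname{tr}(\mathbf M^{-1}\mathbf A).$$

**Lemma 4.** *Under Assumption 1 there are a unit vector $v$ and $D>0$ with $\max_i|\langle v,u_i\rangle|\le D$ and $v^\top\mathbf Av\ge cD^2/(rb)$.*

**Lemma 5.** *If $\mathbf B^\star$ has rank $r$ and lies in the interior of $\mathcal G$, then Algorithm 1 satisfies*
$$\lim_{\rho\downarrow0}\limsup_{T\to\infty}\sup_{\mathbf B\in\mathcal N(\rho)}\frac{R_T(\pi,\mathbf B)}{\log T}\le\frac{\sigma^2\Gamma}{\log2}.$$

**Lemma 6.** *The farthest-point instance has $\Gamma\le Cr\sqrt\ell\,(K+d)/b$.*

*Proof of Theorem 1.* Fix a policy. We may assume that its regret is at most $\sigma^2\Psi\log T$ throughout $\mathcal N(\rho)$, since otherwise there is nothing to prove.

*(a) The prior.* Put $\beta=\rho/(4kr)$. For $j=0,1,2$, let $\Omega_j$ be the centered Euclidean ball of radius $\rho-j\beta$ in $(\mathbb R^r)^k$. Let $\Pi$ be the uniform distribution on $\Omega_0$. Then
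$$\Pi(\Omega_2)=\Big(1-\frac1{2kr}\Big)^{kr}\ge\frac12.$$

To $\theta\in\Omega_0$ associate the matrix in $\mathcal N(\rho)$ with rows $\mathbf V(u_i+\theta_i)$, and mark its quantities with a superscript $\theta$. Since $|g_i^\theta(z)-g_i(z)|\le2\rho\|z\|$, we have
$$C_i\setminus\mathcal E_i\subseteq C_i^\theta\subseteq C_i\cup\mathcal E_i.$$
Admissibility gives $p_i^\theta\ge p_i/2$ and $\frac12\mathbf S_i\preceq\mathbf S_i^\theta\preceq\frac32\mathbf S_i$, and hence $\bar x^\theta\le\sqrt3\,\bar x$. The perturbed rows have norm at most $2b$. Lemma 3 therefore yields
$$\sum_i\Lambda_i^\theta\ge c\Psi\qquad\text{for all }\theta\in\Omega_0.\tag{3}$$

*(b) Splitting the regret by arm.* Fix a round $t\in[\sqrt T,T]$ and a context $x$ with $z=\mathbf V^\top x\neq0$. Let $q_i(\theta)=\mathbb P_\theta(\pi_t=i\mid X_t=x)$ and
$$L_i(\theta,x)=(g_i^\theta(z))_+\,(1-q_i(\theta))+(g_i^\theta(z))_-\,q_i(\theta).$$
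The second terms sum to the conditional regret of round $t$, and the first terms sum to at most that regret. So the conditional regret is at least $\frac12\sum_iL_i(\theta,x)$.

*(c) A shift that is hard to detect.* Fix $i$ and put
$$\eta=\frac\sigma{\sqrt{2t}},\qquad \Delta=\frac{\eta\,\mathbf S_i^{-1}z}{\sqrt{z^\top\mathbf S_i^{-1}z}},\qquad a=\langle z,\Delta\rangle=\eta\sqrt{z^\top\mathbf S_i^{-1}z}.$$
Then $\Delta^\top\mathbf S_i\Delta=\eta^2$, and $\|\Delta\|\le\eta/\sqrt\gamma\le\beta$ by (2). Write $\theta+\Delta$ for the result of adding $\Delta$ to block $i$ only. This shift raises $g_i^\theta(z)$ by $a$.

For $\theta\in\Omega_1$, the Kullback–Leibler divergence between the laws of the first $t-1$ rounds under $\theta$ and $\theta+\Delta$ is
$$\frac1{2\sigma^2}\sum_{s<t}\mathbb E_\theta\big[\langle Z_s,\Delta\rangle^2\,\mathbb I(\pi_s=i)\big].$$
Rounds with $Z_s\in C_i\cup\mathcal E_i$ contribute at most $\frac32t\eta^2$ to the sum.

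Let $\chi_s$ indicate that $\pi_s=i$ and $Z_s\notin C_i\cup\mathcal E_i$. Such a round has regret at least $\rho\|Z_s\|$ under $\theta$. Borell's lemma gives $\mathbb E\|Z\|^3\le C\bar x^3$. By Cauchy–Schwarz, the assumed regret bound and (2),
$$\sum_{s<t}\mathbb E_\theta[\|Z_s\|^2\chi_s]\le\Big(\frac{\sigma^2\Psi\log T}\rho\Big)^{1/2}(Ct\bar x^3)^{1/2}\le\frac{\gamma t}2.$$
These rounds therefore contribute at most $\frac12t\eta^2$, and the divergence is at most $1/2$. Since $X_t$ is independent of the past, Pinsker's inequality gives $|q_i(\theta)-q_i(\theta+\Delta)|\le1/2$.

*(d) Averaging over the prior.* Let
$$\mathcal S=\{\theta\in\Omega_1:-2a/3\le g_i^\theta(z)\le-a/3\}.$$
For $\theta\in\mathcal S$, step (c) gives $L_i(\theta,x)+L_i(\theta+\Delta,x)\ge a/6$. The sets $\mathcal S$ and $\mathcal S+\Delta$ are disjoint subsets of $\Omega_0$, so $\int L_i\,d\Pi\ge a\,\Pi(\mathcal S)/6$.

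For $\delta>0$ let $\mathcal S_\delta=\{\theta\in\Omega_2:-\delta\le g_i^\theta(z)<0\}$. Its translates by $-(\frac13+\frac{j\delta}a)\Delta$, for integers $0\le j<\lfloor a/(3\delta)\rfloor$, are disjoint subsets of $\mathcal S$. Hence
$$\int L_i(\theta,x)\,d\Pi\ge\Big(\frac{a^2}{18\delta}-\frac a6\Big)\Pi(\mathcal S_\delta).$$

Average over $x$ and let $\delta\downarrow0$. The term containing $a/6$ vanishes by dominated convergence. Fubini's theorem, Fatou's lemma and $\mathbf S_i^{-1}\succeq\frac12(\mathbf S_i^\theta)^{-1}$ give
$$\mathbb E\int L_i(\theta,X)\,d\Pi\ge\frac{\eta^2}{36}\int_{\Omega_2}\Lambda_i^\theta\,d\Pi.$$
By (b) and (3), the prior-averaged regret of round $t$ is at least $c\sigma^2\Psi/t$. Finally, $\sum_{\sqrt T\le t\le T}1/t\ge\frac14\log T$ for $T\ge16$. ∎

*Proof of Theorem 2.* Assume $n=d-r\ge1$, and take $v,D$ from Lemma 4. Draw $\theta$ uniformly from the centered ball of radius $\rho'=\min\{\rho/D,n^{-1/2}\}$ in $\mathbb R^n$. The matrix with rows $(\mathbf V+\mathbf V_\perp\theta v^\top)u_i$ lies in $\mathcal N(\rho)$. At context $(Z,W)=(z,w)$, arm $i$ has mean reward $\langle z+\xi v,u_i\rangle$, where $\xi=\langle w,\theta\rangle$.

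Fix a round $t$ and its context, and put
$$\eta=\frac{\sigma}{2D\sqrt t},\qquad \Delta=\frac{\eta w}{\|w\|},\qquad a=\eta\|w\|.$$
The histories under $\theta+\Delta$ and $\theta-\Delta$ have divergence at most $2tD^2\eta^2/\sigma^2=1/2$. The two laws of $\pi_t$ thus overlap in mass at least $1/2$. With $f(y)=\max_i\langle z+yv,u_i\rangle$, the two conditional regrets sum to at least
$$\tfrac12\,[f(\xi+a)+f(\xi-a)-2f(\xi)].$$

Let $\psi$ be the average of $f$ over $z$. Gaussian integration by parts gives $\psi''(0)=v^\top\mathbf Av$. By convexity, $\psi''$ is the convolution of the standard normal density with a positive measure, so
$$\psi''(y)+\psi''(-y)\ge2e^{-y^2/2}\psi''(0).$$
Averaged over $z$ and over the sign of $\theta$, the bracket is therefore at least $a^2\psi''(0)e^{-(|\xi|+a)^2/2}$.

For large $t$, the set $\{\|\theta\|\le\rho'-\eta\}$ has prior mass at least $1/2$. On this set both shifts stay in the support of the prior, and $|\xi|+a\le\|w\|/\sqrt n$. The prior-averaged regret of round $t$ is thus at least
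$$\frac{\eta^2\psi''(0)}8\,\mathbb E\big[\|W\|^2e^{-\|W\|^2/(2n)}\big]=\frac{\eta^2\psi''(0)\,n}{8(1+1/n)^{n/2+1}}\ge\frac{c\sigma^2n}{rbt}.$$
Summing over $t$ completes the proof. ∎

*Proof of Theorem 3.* By (1), each row is at distance at least $b\epsilon^2/2\ge2h$ from the convex hull of the others. So $\mathbf B^\star$ lies in the interior of $\mathcal G$, and Lemmas 5 and 6 apply. ∎

## Appendix: Proofs of the lemmas

*Proof of Lemma 1.* For $z\in C_i$, define
$$\Phi(z)=\frac{u_i}b+\tau\frac z{\|z\|},$$
with $\tau\ge1$ chosen so that $\|\Phi(z)\|=2$. Let $z\in C_i$ and $z'\in C_j$. Both $\langle z,u_i-u_j\rangle$ and $\langle z',u_j-u_i\rangle$ are nonnegative. The inequality $\|y+y'\|^2\ge4\langle y,y'\rangle$ therefore gives
$$\|\Phi(z)-\Phi(z')\|^2\ge\frac{4\langle z',u_j-u_i\rangle}{b\|z'\|}.\tag{4}$$

The unit sphere has an $\epsilon$-net of size $N\le(16/\epsilon)^{r-1}$. For $\epsilon>2$, one point suffices. For $\epsilon\le2$, packing balls of radius $\epsilon/2$ in the shell with radii $1\pm\epsilon/2$ gives $N\le2r(1+2/\epsilon)^{r-1}$, which is enough. Hence the sphere of radius two splits into at most $N$ Borel sets of diameter at most $4\epsilon$.

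Pull these sets back by $\Phi$ to a partition of $\{z\in\bigcup_iC_i:\|z\|\le2\bar x\}$. If a part $Q$ meets $C_i$, then (4) gives $g_i\ge-s$ throughout $Q$, so $F_i(s)\ge\mathbb P(Z\in Q)$. By Markov's inequality, the parts cover at least three quarters of the mass of each cell. Summing over parts of positive probability,
$$\frac34\sum_i\frac{p_i}{F_i(s)}\le\sum_Q\sum_i\frac{\mathbb P(Z\in Q\cap C_i)}{\mathbb P(Z\in Q)}\le N.$$

In the Gaussian case, a union bound gives $F_i(s)\ge1-ke^{-s^2/(8b^2)}=3/4$, and $\sum_ip_i=1$. ∎

*Proof of Lemma 2.* Choose $v_1,\dots,v_{r-1}$ orthonormal for the inner product $\mathbf S_i$ and satisfying $\mathbb E[\langle v_j,Z\rangle\mid Z\in C_i]=0$. By Bessel's inequality, $z^\top\mathbf S_i^{-1}z\ge\sum_j\langle v_j,z\rangle^2$. Fix one such $v$ and put
$$G(\delta)=\mathbb E[\langle v,Z\rangle^2\,\mathbb I(g_i(Z)\ge-\delta)],\qquad L=\log\frac{F_i(s)}{p_i}.$$
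Then $G(0)=1$. It suffices to show that the lower right derivative of $G$ at zero is at least $(L-2)/s$.

Let $f_\delta(y)$ be the unnormalized density of $\langle v,Z\rangle$ on the event $g_i(Z)\ge-\delta$. Since $g_i$ is concave, Prékopa's theorem makes $f_\delta(y)$ jointly log-concave in $(\delta,y)$.

Let $Q_0$ and $Q_1$ be the quantile functions of $f_0/p_i$ and $f_s/F_i(s)$. They are increasing and $C^1$ on $(0,1)$, with
$$f_0(Q_0)Q_0'=p_i,\qquad f_s(Q_1)Q_1'=F_i(s).$$
For $0<\alpha<1$ set $Q_\alpha=(1-\alpha)Q_0+\alpha Q_1$. Log-concavity and the arithmetic–geometric mean inequality give $f_{\alpha s}(Q_\alpha)Q_\alpha'\ge p_ie^{\alpha L}$. Changing variables,
$$G(\alpha s)\ge p_ie^{\alpha L}\int_0^1Q_\alpha^2.$$

Both quantile functions increase, so $\int Q_0Q_1\ge\int Q_0\int Q_1=0$. Also $\int Q_0^2=1/p_i$. Hence $G(\alpha s)\ge(1-\alpha)^2e^{\alpha L}$. Letting $\alpha\downarrow0$ gives the required derivative bound. ∎

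*Proof of Lemma 3.* Suppose that $\sum_ip_i/F_i(s)\le\frac43ke^{-m}$ for some $m\ge\log20$. Jensen's inequality and Lemma 2 give
$$\sum_i\Lambda_i\ge\frac{(r-1)k}s\Big(m-\log\frac43-2\Big)\ge\frac{(r-1)km}{5s}.$$
Apply Lemma 1 with $m=\min\{\log k,r+1\}$ and $\epsilon=16(e^m/k)^{1/(r-1)}$. Then $m\ge\ell$ and $s\le Cb\bar xk^{-2/(r-1)}$, so $\sum_i\Lambda_i\ge cr\ell K/(b\bar x)$.

For Gaussian $Z$ with $\log k\ge r$, this is already the claim. If $\log k<r$, then $K\le e^4k$, and we use the second part of Lemma 1 with $m=\log k$. ∎

*Proof of Lemma 4.* Relabel so that $u_1\ne0$, and put $e=u_1/\|u_1\|$. Let $\mathbf Q$ project onto $e^\perp$ and set $D=\max_i\|\mathbf Qu_i\|$. Since $r\ge2$, we have $D>0$.

Let $u_-$ and $u_+$ minimize and maximize $\langle e,u_i\rangle$, and put $L=\langle e,u_+-u_-\rangle$. Then $\mathbb E[\langle e,Z\rangle\langle e,u(Z)\rangle]\le L/\sqrt{2\pi}$, so
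$$\operatorname{tr}(\mathbf Q\mathbf A)\ge\mathbb E\max_i\langle Z,u_i\rangle-\frac L{\sqrt{2\pi}}.$$

Because $\mathbf Qu_1=0$, some point $u_o$ has $\|\mathbf Q(u_o-u_-)\|\ge D/2$. Consequently
$$\|u_o-u_-\|\ge\langle e,u_o-u_-\rangle+\frac{D^2}{16b},$$
and the triangle $u_-,u_o,u_+$ has perimeter at least $2L+D^2/(16b)$.

The range of three numbers is half the sum of their pairwise distances. By symmetry of $Z$, the expected maximum of $\langle Z,\cdot\rangle$ over a triangle is therefore its perimeter divided by $2\sqrt{2\pi}$. Hence $\operatorname{tr}(\mathbf Q\mathbf A)\ge cD^2/b$. Some member $v$ of an orthonormal basis of $e^\perp$ satisfies the claim. ∎

The last two proofs use the divergence theorem on $C_i$. When all $p_i>0$, no three of the $u_i$ are collinear, so different faces $\overline C_i\cap\overline C_j$ overlap in surface measure zero. For a polynomial $f$ and a vector $y$, we obtain
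$$\sum_{j\ne i}\langle y,u_i-u_j\rangle\int f\,d\nu_{ij}=\mathbb E\big[(\langle y,Z\rangle f(Z)-\partial_yf(Z))\,\mathbb I(Z\in C_i)\big].\tag{5}$$
Taking $f=1$, multiplying by $u_i^\top$ and summing over $i$ gives
$$\mathbf A=\sum_{i<j}\nu_{ij}(\mathbb R^r)\,(u_i-u_j)(u_i-u_j)^\top.\tag{6}$$

*Proof of Lemma 5.* In this proof, the constants in $O(\cdot)$ may depend on the instance and the inputs. They are uniform over true matrices $\mathbf B\in\mathcal N(\rho)$ for small $\rho$. Write $n=2^m$.

*(a) Moments.* All iterates lie in the compact set $\mathcal G\cup\{\widehat{\mathbf B}^1\}$. On this set, every greedy region has nonempty interior, and its probability and second-moment matrix vary continuously. These probabilities and the least eigenvalues of these matrices are thus bounded away from zero.

Given the past, the observations in an epoch are i.i.d. By a fourth-moment bound, with probability $1-O(n^{-2})$, all $\hat p_i$ and the least eigenvalues of all Gram matrices divided by $n$ exceed a fixed positive number. On that event, $\|\widetilde{\mathbf B}-\mathbf B\|_F$ has fourth moment $O(n^{-2})$.

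Among rank-$r$ projections, $\mathbf P$ minimizes $\sum_i\hat p_i\|\widetilde B_i-\mathbf P\widetilde B_i\|^2$. Comparing with the row space of $\mathbf B$ gives
$$\|\widetilde{\mathbf B}\mathbf P-\mathbf B\|_F=O(\|\widetilde{\mathbf B}-\mathbf B\|_F)$$
on the same event. Since $\mathbf B^\star$ is interior to $\mathcal G$, step 4 rejects with probability $O(n^{-2})$. The iterates are bounded, so
$$\mathbb E\|\widehat{\mathbf B}^{m+1}-\mathbf B\|_F^4=O(n^{-2}).\tag{7}$$

*(b) Limit law.* Take any sequence of epochs $m\to\infty$ and of true matrices $\mathbf B\to\mathbf B^\star$ of rank at most $r$. By (7), $\widehat{\mathbf B}^m\to\mathbf B^\star$ in probability. Hence, in probability, $\hat p_i\to p_i$ and the Gram matrix of arm $i$ divided by $n$ tends to $\operatorname{diag}(\mathbf S_i,p_i\mathbf I_{d-r})$ in the coordinates $(Z,W)$.

Given the design, the ridge errors are independent Gaussian vectors, with bias $O(1/n)$ on the event in (a). Thus $\sqrt n(\widetilde B_i-B_i)$ converges jointly in law to $(\alpha_i,\beta_i)$, where
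$$\alpha_i\sim N(0,\sigma^2\mathbf S_i^{-1}),\qquad \beta_i\sim N(0,\sigma^2p_i^{-1}\mathbf I_{d-r}),$$
and all these vectors are independent.

The map $(\hat p,\widetilde{\mathbf B})\mapsto\widetilde{\mathbf B}\mathbf P$ is smooth near $(p,\mathbf B^\star)$, and it fixes rank-$r$ matrices for all positive weights. Perturbing the rows of $\mathbf B^\star$ by $(\alpha_i,\beta_i)$ changes the off-diagonal block of $\operatorname{diag}(\mathbf M,0)$ by $\sum_ip_i\beta_iu_i^\top$ to first order. The top eigenspace becomes, to first order, the graph of
$$\mathbf G=\sum_ip_i\beta_iu_i^\top\mathbf M^{-1}.$$
The rows of $\mathbf G$ are independent $N(0,\sigma^2\mathbf M^{-1})$ vectors. By the delta method, jointly in $i$,
$$\sqrt n(\widehat B_i^{m+1}-B_i)\Rightarrow(\alpha_i,\mathbf Gu_i).\tag{8}$$

*(c) Regret of a small error.* Consider one round of greedy play with $\mathbf B+\mathbf E/\sqrt n$. For $i\neq j$, put $\delta=\|B_i-B_j\|$ and write
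$$X=X'+\frac{\zeta}{\sqrt n}\,\frac{B_i-B_j}\delta,\qquad X'\perp B_i-B_j.$$
If $i$ is optimal and $j$ is chosen, then the loss is $\delta\zeta/\sqrt n$ and
$$0\le\delta\zeta\le\langle X,E_j-E_i\rangle.$$
When $\|E_j-E_i\|\le\delta\sqrt n/2$, this forces $\delta\zeta\le2|\langle X',E_j-E_i\rangle|$.

The variable $\zeta$ is independent of $X'$ and has density at most $(2\pi n)^{-1/2}$. Integrating shows that $n$ times the expected regret is $O(\|\mathbf E\|_F^2)$. The same bound holds for larger errors because the expected regret of a round is bounded.

Now let $\mathbf E$ converge as $n\to\infty$ and $\mathbf B\to\mathbf B^\star$. Identify the hyperplanes $(B_i-B_j)^\perp$ by rotations tending to the identity. In the limit, arm $i$ can be optimal only if the $Z$-component of $X'$ lies in $\overline C_i\cap\overline C_j$. The bound above dominates the integrand. Applying the reverse Fatou lemma and integrating over $\zeta$, the upper limit of $n$ times the regret is at most
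$$\mathcal Q(\mathbf E)=\frac12\sum_{i<j}\int\mathbb E_W\big[\langle(z,W),E_i-E_j\rangle^2\big]\,d\nu_{ij}(z).$$

*(d) Summing over epochs.* By (6), the mean of $\mathcal Q$ under the limit law (8) is $\sigma^2\Gamma/2$. Epoch $m+1$ has $2n$ rounds. Skorokhod's representation and the uniform integrability supplied by (7) bound its expected regret by $\sigma^2\Gamma+o(1)$.

The sequences in (b) were arbitrary. So for every $\kappa>0$ there is $\rho>0$ such that all sufficiently late epochs cost at most $\sigma^2\Gamma+\kappa$, uniformly on $\mathcal N(\rho)$. At most $1+\log_2T$ epochs begin by time $T$. ∎

*Proof of Lemma 6.* Since $\Gamma$ scales as $1/b$, take $b=1$. Let $\epsilon$ be as in §4, and put
$$\tau^2=\max_i\mathbb E[\langle u_i,Z\rangle^2\mid Z\in C_i].$$

*(a) We have $\tau\le C\sqrt\ell$.* Always $\tau^2\le\bar x^2=r$. Suppose that $\log k<r$, so that $\epsilon\ge e^{-2}$ by (1). Write $Z=\xi u_i+Z'$ with $Z'\perp u_i$. With probability at least $1/2$,
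$$\max_j\langle Z',u_j\rangle\le\sqrt{2\log(2k)}.$$
If also $\xi>2\epsilon^{-2}\sqrt{2\log(2k)}$, then $Z\in C_i$ by (1). Independence gives $p_i\ge k^{-C}$. By Jensen's inequality,
$$\exp\big(\tfrac14\mathbb E[\xi^2\mid Z\in C_i]\big)\le\sqrt2/p_i,$$
so $\tau^2\le C\log k$.

*(b) The arm terms.* Fix $i$ and let $\mu=p_i^{-1}\sum_{j\ne i}\langle u_i,u_i-u_j\rangle\nu_{ij}$. Take $v$ with $\mathbb E[\langle v,Z\rangle^2\mid Z\in C_i]=1$, and put $J=\int\langle v,z\rangle^2d\mu$.

Apply (5) with $y=u_i$ and with $f$ equal to $1$, $\langle v,z\rangle$ and $\langle v,z\rangle^2$ in turn. Cauchy–Schwarz and Borell's lemma for the conditional law give
$$\mu(\mathbb R^r)\le\tau,\qquad |\langle v,u_i\rangle|\le\tau+\sqrt{\tau J},\qquad J\le C\tau+2|\langle v,u_i\rangle|.$$
Hence $J\le C\tau$. By (1),
$$\mathbf H_i\preceq C\tau\epsilon^{-2}\mathbf S_i,\qquad \sum_{j\neq i}\nu_{ij}(\mathbb R^r)\le2\tau\epsilon^{-2}p_i.\tag{9}$$
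It follows that $\sum_i\operatorname{tr}(\mathbf S_i^{-1}\mathbf H_i)\le Ckr\tau\epsilon^{-2}\le Cr\sqrt\ell\,K$.

*(c) The subspace term.* Equations (6) and (9) give $\mathbf A\preceq4\tau\epsilon^{-2}\mathbf M$. If $\log k<r$, this already yields $\operatorname{tr}(\mathbf M^{-1}\mathbf A)\le Cr\sqrt\ell$.

Otherwise $\ell=r$. Let $v_j$ be orthonormal eigenvectors of $\mathbf M$ with eigenvalues $m_j$. If $m_j\ge1/(4r)$, Cauchy–Schwarz gives
$$v_j^\top\mathbf Av_j/m_j\le m_j^{-1/2}\le2\sqrt r.$$
If $m_j<1/(4r)$, the triangle inequality in $L^2$ gives
$$\mathbb E\big\langle v_j,\,u(Z)-Z/\|Z\|\big\rangle^2\ge\frac1{4r}.$$
The covering property gives $\|u(Z)-Z/\|Z\|\|\le\epsilon$, so there are at most $4r\epsilon^2$ indices of the second kind. Each contributes at most $4\tau\epsilon^{-2}$ to the trace. Altogether,
$$\operatorname{tr}(\mathbf M^{-1}\mathbf A)\le2r^{3/2}+16r\tau\le18\,r^{3/2}.\qquad∎$$
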